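# Multifold cross-validation of the Kullback-Leibler risk in singular models

Claude

*Autonomous unpublished manuscript*

## Abstract

We find the limit law of the penalty that leave-$m$-out likelihood cross-validation subtracts from the maximized loglikelihood, without assuming identifiability, nonsingular information or an interior optimum. The observations are independent and identically distributed. The loglikelihood is real analytic on a compact subanalytic parameter set and has a fourth-moment envelope. Misspecification is allowed if the second moment of the loglikelihood ratio is bounded by a multiple of the excess Kullback-Leibler risk.

For every $m=o(n)$ the penalty has the same limit, an explicit curvature functional of a Gaussian score field. The criterion is asymptotically unbiased, yet the mean of this limit can fall short of the true optimism, and the variance of the penalty then diverges. Under the information identity of a correctly specified model, the shortfall occurs exactly when the score field can have a positive local maximum that is not global. This is always so if the generalized scores of a $d$-parameter model span more than $d(d+1)/2$ dimensions, and the bound is sharp. Leaving out a fixed fraction of the data gives a penalty with bounded variance and, after a model-free rescaling, a limit with the correct mean.

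**Keywords:** AIC, cross-validation, Kullback-Leibler information, mixture model, resolution of singularities, singular model.

## 1 Introduction

Suppose that parametric models are compared, on the basis of $n$ observations, through the Kullback-Leibler risk of their estimative predictive densities. The maximized loglikelihood overrates the predictive ability of a model, and the expected excess is called the optimism. Leave-$m$-out cross-validation is meant to remove it. The model is fitted to $n-m$ observations and scored on the other $m$, and the scores are averaged over all splits (Geisser and Eddy, 1979; Arlot and Celisse, 2010).

For regular models the effect is well understood. Stone (1977) showed that the leave-one-out criterion is asymptotically equivalent to the AIC, or to its trace version under misspecification. Burman (1989), Shao (1993) and Zhang (1993) studied multifold procedures. Vidoni (2015) treated general likelihoods under several regimes for $m$. For identically distributed data he found that the penalty is the optimism multiplied by $(2n-m)/\{2(n-m)\}$, so that every $m=o(n)$ gives an asymptotically unbiased criterion. He left open the stability of the estimators, and with it the question whether anything is gained by leaving out many observations.

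This theory requires an invertible information matrix. It does not apply to mixtures, neural networks or low-rank models with redundant components, although the size of such models is often chosen by cross-validation. Their likelihood ratios converge to suprema of Gaussian fields (Dacunha-Castelle and Gassiat, 1999; Liu and Shao, 2003; Watanabe, 2009). Watanabe (2010) obtained the limit behaviour of *Bayesian* leave-one-out cross-validation in singular models. We know of no corresponding general result for the estimative density.

The present paper gives such a result for identically distributed observations, under the analyticity, moment and variance conditions of Section 2.2. Theorem 3.1 provides the limit law of the penalty in every regime with $n-m\to\infty$. The optimism splits into a curvature part and a jump part. When $m=o(n)$, the expectation of the penalty contains both, while its limit law contains only the first. Under the information identity, Theorem 3.2 shows that the jump part vanishes exactly when the limiting likelihood has no spurious local maxima, and that this forces the scores to span a space of small dimension. It also gives a converse to Stone's theorem. Whenever the jump part is positive, the penalty has bounded variance only if $m$ is of order $n$.

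The splitting has a precedent in the Gaussian mean problem. Hansen and Sokol (2014) showed that Stein's divergence formula for nonlinear least squares omits a nonnegative singular term, related to the points having several projections on the model. See also Tibshirani (2015) and Mikkelsen and Hansen (2018). Our task is to determine which term cross-validation sees in a finite sample. This does not follow from convergence of the likelihood, since second differences need not converge when functions do. Breiman and Spector (1992) observed that few folds can be preferable in subset selection, and Nachum, Urbanke and Weinberger (2025) proved a growth of variance with the number of folds for the majority rule. Our dimension bound adapts an argument of Kuiper (1970) for tight immersions, and our condition on local maxima is a relative of the two-piece property of Banchoff (1970).

## 2 Assumptions and preliminary results

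### 2.1 Preliminaries

Let $Y=(Y_1,\ldots,Y_n)$ consist of independent Euclidean observations with common density $g$. Regression with random covariates is included. The candidate model is $f(\cdot;\omega)$, $\omega\in\Omega\subset\mathbf R^d$, with loglikelihood $\ell(\omega;Y)$. Let $\omega^*$ maximize $E\log f(Y_1;\omega)$, the maximum being finite, and put

$$\Delta(\omega;y)=\log\frac{f(y;\omega)}{f(y;\omega^*)},\qquad K(\omega)=-E\Delta(\omega;Y_1).$$

For $q\subset\{1,\ldots,n\}$ of size $m$, let $Y_q=(Y_i,i\in q)$ and let $Y_{(q)}$ be the remaining observations. We write $\widehat\omega$ and $\widehat\omega_{(q)}$ for measurable maximum likelihood estimators based on $Y$ and $Y_{(q)}$. They need not be unique.

**Definition 2.1** *The leave-$m$-out statistic and its penalty are*

$$\Psi_{CV(m)}=\binom{n-1}{m-1}^{-1}\sum_q\log f(Y_q;\widehat\omega_{(q)}),\qquad \Pi_{n,m}=\ell(\widehat\omega;Y)-\Psi_{CV(m)}.$$

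The target is $\eta_n=E\log f(Z;\widehat\omega)$, where $Z$ is an independent copy of $Y$. It equals minus the Kullback-Leibler risk, up to a term that does not depend on the model. The optimism is $E\ell(\widehat\omega;Y)-\eta_n$.

### 2.2 Basic assumptions

We consider models satisfying the following conditions.

**(A1)** $\Omega$ is compact and subanalytic, for instance defined by finitely many analytic inequalities, and $K$ takes arbitrarily small positive values.

**(A2)** $\Delta(\cdot;y)$ extends holomorphically to a fixed complex neighbourhood of $\Omega$, on which it is bounded by a function of $y$ with finite fourth moment.

**(A3)** $E\Delta(\omega;Y_1)^2\le CK(\omega)$ on $\Omega$, for some constant $C$.

Condition (A3) is the relatively finite variance condition of Watanabe (2018). It makes the optimal density unique, but not the optimal parameter. The proofs use only the following consequence of these conditions.

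**Definition 2.2** *A model has standard form if there is a finite disjoint union $U$ of cubes $[0,1]^p$, $p\le d$, such that, outside a null set of $y$, the family $\{\Delta(\omega;y):\omega\in\Omega\}$ can be reparametrized as*

$$\kappa(u)\xi(y,u)-\tfrac12\kappa(u)^2,\qquad u\in U,\tag{2.1}$$

*with the following properties.*

1. *On each cube $\kappa(u)=b(u)u_1^{k_1}\cdots u_p^{k_p}$, where the $k_j\ge0$ are integers and $b$ is smooth and positive.*
2. *$\xi(y,\cdot)$ is smooth, $E\xi(Y_1,u)=0$, and the derivatives of orders $0,\ldots,d+3$ are bounded by a function of $y$ with finite fourth moment.*
3. *For each facet $\{u_j=0\}$ with $k_j\ge1$, the map $u\mapsto a_u=\xi(\cdot,u)\in L^2(g)$ on the facet extends analytically to a neighbourhood of it in its hyperplane.*

**Proposition 2.1** *Conditions (A1)–(A3) imply that the model has standard form.*

This is essentially due to Watanabe (2009, 2018). All proofs are in the Appendix. From now on we assume standard form, and we regard the estimators as points $\widehat u$ and $\widehat u_q$ of $U$.

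Note that $K=\kappa^2/2$. Put $U_0=\{\kappa=0\}$ and $\mathcal A=\{a_u:u\in U_0\}$. The compact set $\mathcal A$ consists of the $L^2(g)$ limits of $\Delta/\sqrt{2K}$ as $K\downarrow0$, so it does not depend on the reparametrization. Its elements are the *generalized scores*. Some results require the information identity

**(B)** $\|a\|_2=1$ for all $a\in\mathcal A$.

It holds when $g=f(\cdot;\omega^*)$, the densities have a common support, and the third absolute moments of $\xi(Y_1,u)$ are uniformly bounded under the densities of the model. Indeed, then $K=E(e^\Delta-1-\Delta)=\frac12E\Delta^2+O(\kappa^3)$.

### 2.3 The limiting score field

Let $\mathbb H$ be the Sobolev space of order $d+3$ on $U$. It is a Hilbert space, continuously embedded in $C^2(U)$. The fields $\xi_i=\xi(Y_i,\cdot)$ are centred random elements of $\mathbb H$, with Karhunen–Loève expansion $\xi_i=\sum_jh_j(Y_i)e_j$. Here the $h_j$ are orthonormal in $L^2(g)$, and the $e_j$ are nonzero and orthogonal in $\mathbb H$.

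Let $\mathbb H_0$ be the closed span of the $e_j$, and write its elements as $w=\sum_j\zeta_j(w)e_j$. By the central limit theorem,

$$W_n=n^{-1/2}\sum_{i=1}^n\xi_i\ \Rightarrow\ W=\sum_j\zeta_je_j,$$

with independent standard normal $\zeta_j$. The law $\gamma$ of $W$ charges every nonempty open subset of $\mathbb H_0$. The fields $e_h(u)=\langle h,a_u\rangle$, $h\in L^2(g)$, form a dense subspace of $\mathbb H_0$, and $e_j=e_{h_j}$. Thus each $w\in\mathbb H_0$ depends on $u$ only through $a_u$ and defines a continuous function on $\mathcal A$. Put

$$M(w)=\max\Big\{0,\max_{u\in U_0}w(u)\Big\},\qquad \phi(w)=\tfrac12M(w)^2,\qquad \nu=EM(W)^2.$$

The function $\phi$ is convex and homogeneous of degree two.

A *patch* is an analytic submanifold of an open face of a cube, contained in $U_0$, with the following structure. It has analytic coordinates $(z,z')$ ranging over a product of open balls, the score $a_u$ depends only on $z$, and the components of $z$ are $r$ of the functions $e_j$. Here $0\le r\le d-1$.

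**Proposition 2.2** *The set $U_0$ has a countable cover by patches. For $\gamma$-almost every $w$ with $M=M(w)>0$, the following hold.*

*(a) All maximizers $\widehat u$ of $w$ on $U_0$ have the same score $\widehat a$.*

*(b) In every patch of the cover containing a maximizer $\widehat u$, the matrix $H=-\nabla_z^2w(\widehat u)$ is positive definite.*

*(c) The quadratic form*

$$Q_w(v)=v(\widehat u)^2+M\,\nabla_zv(\widehat u)^TH^{-1}\nabla_zv(\widehat u),\qquad v\in\mathbb H_0,$$

*depends neither on the maximizer nor on the patch.*

*Put $Q_w=0$ if $M(w)=0$. For each finite combination $e$ of the $e_j$, the second derivative of $s\mapsto\phi(w+se)$ at zero is $Q_w(e)$, for $\gamma$-almost every $w$.*

We call $w$ *generic* if $M(w)=0$ or (a)–(c) hold. For generic $w$ define the *curvature penalty*

$$D(w)=\sum_jQ_w(e_j)=\mathbf 1\{M>0\}\left\{\|\widehat a\|_2^2+M\operatorname{tr}(H^{-1}G)\right\},\tag{2.2}$$

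where $G$ is the covariance matrix of $\nabla_z\xi(Y_1,\widehat u)$.

## 3 Limit behaviour of cross-validation criteria based on the estimative predictive density

### 3.1 The optimism and its two components

Let $\gamma_1$ be the standard normal density, and let $\varphi_j(s)=\phi\{W+(s-\zeta_j)e_j\}$.

**Proposition 3.1** *Both $\ell(\widehat\omega;Y)-\ell(\omega^*;Y)$ and $nK(\widehat\omega)$ converge in law to $\phi(W)$, jointly with $W_n$, and their second moments are bounded. The optimism tends to $\nu$. Moreover,*

$$\nu=ED(W)+J,\qquad J=\sum_jE\sum_s\gamma_1(s)\{\varphi_j'(s+)-\varphi_j'(s-)\}\ge0.\tag{3.1}$$

The limits for the maximum likelihood estimator are known (Watanabe, 2009, Chapter 6). We call $J$ the *jump part* of the optimism, since it arises where the best-fitting score changes discontinuously.

### 3.2 Simple and multifold procedures

Let $W'$ be an independent copy of $W$. For $0<\lambda<1$ put $\tau=\{\lambda/(1-\lambda)\}^{1/2}$ and define

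$$\Phi_w(\tau)=E\phi(w+\tau W'),\qquad D_\lambda(w)=\phi(w)-\Phi_w(\tau)+(\tau+\tau^{-1})\Phi_w'(\tau).$$

**Theorem 3.1** *Suppose that the model has standard form, in particular that (A1)–(A3) hold. The following limits hold jointly with $W_n\Rightarrow W$.*

*(a) If $m\ge1$ and $m/n\to0$, then*

$$\Pi_{n,m}\Rightarrow D(W),\qquad\text{whereas}\qquad E\Pi_{n,m}\to\nu=ED(W)+J.$$

*(b) If $m/n\to\lambda\in(0,1)$, then $E\Pi_{n,m}^2$ is bounded and*

$$\Pi_{n,m}\Rightarrow D_\lambda(W),\qquad ED_\lambda(W)=\frac{2-\lambda}{2(1-\lambda)}\,\nu.$$

*(c) If $m/n\to1$ and $n-m\to\infty$, then $(n-m)\Pi_{n,m}/n$ has bounded second moment and tends to $\nu/2$ in probability.*

In a regular model $\phi$ is a quadratic form. Then $J=0$, both $D$ and $D_\lambda$ are constant, and we recover the penalties of Stone (1977) and Vidoni (2015).

The next theorem determines when the jump part is present. A *spurious maximum* of a function on $\mathcal A$ is a local maximum, for the $L^2(g)$ topology, whose value is positive and less than the global maximum.

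**Theorem 3.2** *Suppose that the model has standard form and satisfies (B).*

*(a) The following are equivalent:*

- *$J=0$;*
- *almost surely, $W$ has no spurious maximum;*
- *for every $h\in L^2(g)$, the function $a\mapsto\langle h,a\rangle$ has no spurious maximum.*

*(b) If the linear span of $\mathcal A$ has dimension greater than $d(d+1)/2$, in particular if it is infinite-dimensional, then $J>0$.*

*(c) For $m=o(n)$, the penalty $\Pi_{n,m}$ tends to $\nu$ in probability if and only if $\mathcal A$ is the unit sphere of a finite-dimensional linear space.*

Part (c) is a converse to Stone's theorem. Cross-validation with $m=o(n)$ is equivalent to the correctly penalized likelihood only if the scores look like those of a regular model.

**Corollary 3.1** *Suppose that the model has standard form.*

*(a) If $m=o(n)$, then $E\Psi_{CV(m)}-\eta_n\to0$. If also $J>0$, the variances of $\Pi_{n,m}$ and of $\Psi_{CV(m)}-\ell(\omega^*;Y)$ tend to infinity.*

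*(b) If $J>0$ and $n-m\to\infty$, then $\Psi_{CV(m)}-\ell(\omega^*;Y)$ has bounded mean squared error as an estimator of $\eta_n-E\ell(\omega^*;Y)$ if and only if*

$$0<\liminf m/n\le\limsup m/n<1.$$

*(c) If $m/n\to\lambda\in(0,1]$ and $n-m\to\infty$, the rescaled penalty*

$$\frac{2(n-m)}{2n-m}\,\Pi_{n,m}\tag{3.2}$$

*has bounded variance and a limit law with mean $\nu$. For $\lambda=1$ it is consistent for $\nu$.*

We subtract $\ell(\omega^*;Y)$ because this term cancels when models with the same optimal density are compared.

## 4 Comments

When $J>0$, a calculation of the bias gives a misleading picture. For $m=o(n)$ the bias vanishes, but a part $J$ of the expected penalty comes from samples whose probability tends to zero. In the limit law, the criterion overrates the model by $J$ on average. Letting $m$ grow does not change this limit until $m$ is comparable with $n$. In the classification $m\asymp n^\delta$ used by Vidoni (2015), the relevant distinction is therefore between $\delta<1$ and $\delta=1$.

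The factor in (3.2) is the one suggested by regular theory, and it is in the spirit of the corrections of Burman (1989). It remains valid because $\phi$ is homogeneous of degree two, whatever the singularity. The functional $D_\lambda$ involves adding Gaussian noise to the training field and subtracting it from the validation field, as in the coupled bootstrap of Oliveira, Lei and Tibshirani (2021).

The limit laws also describe a neighbourhood of the singularity. Let the $Y_i$ be independent with densities $g(1+n^{-1/2}h_{ni})$, where the $h_{ni}$ are centred and uniformly bounded, and $n^{-1}\sum_ih_{ni}\to h$ in $L^2(g)$. The likelihood ratio with respect to sampling from $g$ has bounded second moment. Also $W_n\Rightarrow W+e_h$, whose law has a square-integrable density with respect to $\gamma$. Approximate $D$ and $D_\lambda$ in $\gamma$-probability by continuous functions and apply the Cauchy–Schwarz inequality. The convergences in law in Theorem 3.1 then follow, with $W+e_h$ in place of $W$.

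Our sampling assumption is narrower than that of Vidoni (2015), who allows a fixed amount of heterogeneity among the observations. We also do not treat growing dimension, noncompact parameter sets or misspecification violating (A3), and we give no rates of convergence.

## 5 Applications

### 5.1 A normal mixture

Let $g$ be standard normal, and consider the model $(1-\pi)N(0,1)+\pi N(\theta,1)$, with $(\pi,\theta)\in[0,1]\times[0,T]$. We check the standard form directly. With $\sigma(y,\theta)=(e^{\theta y-\theta^2/2}-1)/\theta$,

$$\Delta=\pi\theta\int_0^1\frac{\sigma\,dv}{1+v\pi\theta\sigma},\qquad K=(\pi\theta)^2E\int_0^1\frac{v\sigma^2\,dv}{1+v\pi\theta\sigma}.$$

The denominator is at least $\min(1,e^{\theta y-\theta^2/2})$, so each derivative of the integrands is bounded by a function $Ce^{C|y|}$. Hence $\kappa=\pi\theta b$, with $b$ smooth and positive. On $\{\pi\theta=0\}$ the score is $a_\theta=\sigma(\cdot,\theta)/\|\sigma(\cdot,\theta)\|_2$, which is analytic in $\theta$ and has unit norm.

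These scores span an infinite-dimensional space, so $J>0$ for every $T>0$. If $M>0$, the limiting leave-one-out penalty is

$$D=1+M\,\|\partial_\theta a_{\widehat\theta}\|_2^2\big/\big|\partial_\theta^2W(\widehat\theta)\big|$$

at an interior maximizer $\widehat\theta$, and $D=1$ at an end point.

### 5.2 Normal regression with a redundant hidden unit

Let the response be $\sum_{l=1}^L\beta_l\tanh(\theta_lX)+\varepsilon$, where $X$ is uniform on $[-1,1]$, $\varepsilon$ is an independent standard normal variable, and the parameters range over $[-T,T]^{2L}$. Suppose that the true regression function belongs to the model with $L-1$ units.

If $\rho$ is the difference between a candidate regression function and the true one, then $\Delta=\varepsilon\rho-\rho^2/2$ and $K=E\rho^2/2$. Conditions (A1)–(A3) follow. So does (B), since $\sup|\rho|\to0$ as $K\to0$ by compactness.

Letting $\beta_L\downarrow0$ shows that $\mathcal A$ contains a multiple of $\varepsilon\tanh(\theta X)$ for each $\theta\in(0,T]$. These functions are linearly independent, as their Taylor coefficients show. Thus $J>0$, and the penalty has diverging variance for every $m=o(n)$.

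### 5.3 Two extreme cases

Let $Y_i$ be a symmetric $d\times d$ matrix, normal with mean $\beta\beta^T$, $\|\beta\|\le1$, and identity covariance for the Frobenius inner product. Let the true $\beta$ be zero. The scores are $v^TY_1v$ with $\|v\|=1$, and they span a space of dimension $d(d+1)/2$. A Rayleigh quotient has no non-global local maximum, so $J=0$. The bound in Theorem 3.2(b) is therefore sharp.

At the other extreme, let $Y_i\sim N_d(\omega,I)$, where $\|\omega\|\le1$, at most one coordinate of $\omega$ is nonzero, and the true $\omega$ is zero. Then $D=1$, while $\nu=E\max_{j\le d}\zeta_j^2\sim2\log d$. The fraction $J/\nu$ of the optimism that is missed can thus be arbitrarily close to one.

## A Appendix

We write $\|\cdot\|$ for the norm of $\mathbb H$ and $\operatorname{av}_q$ for the average over subsets of size $m$. Normalized sums of the $\xi_i$ have bounded fourth moments in $\mathbb H$.

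**Proof of Proposition 2.1.** We use two results from Bierstone and Milman (1988, Theorem 0.1 and Corollary 4.9).

- A compact subanalytic set is the image, under an analytic map, of a compact analytic manifold of the same dimension.
- A nonzero analytic function on a compact connected analytic manifold is locally a monomial times a nonvanishing analytic function, after composition with a suitable analytic surjection from a compact manifold of the same dimension.

Apply the first to $\Omega$, and the second to $K$ on each component where $K\not\equiv0$. The other components can be discarded. Indeed, $\Delta$ vanishes on them for almost every $y$, by (A3) and continuity, and $K$ has a zero on the retained components, by (A1) and compactness.

Near each retained point, $K=b(u)^2u^{2k}/2$ with $b$ analytic and positive. The exponents are even because $K\ge0$. By (A2), $\Delta$ is holomorphic in $u$ on a polydisc, with an $L^4$ envelope. By (A3), $E(h\Delta)=O(|u^k|)$ for each $h\in L^2(g)$. Hence the coefficients of the monomials not divisible by $u^k$ vanish almost surely.

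It follows that $\Delta/u^k$ is holomorphic. By Cauchy's estimates, it and its derivatives have $L^4$ envelopes on a smaller polydisc. Cover the manifold by finitely many small closed boxes centred at such points, cut them into orthants, and rescale these to unit cubes. Finally, put $\kappa=\sqrt{2K}$ and $\xi=\Delta/\kappa+\kappa/2$. □

**Proof of Proposition 2.2.** *The cover.* The set $U_0$ is a finite union of open faces, on which the $e_j$ are analytic. We show, by induction on dimension, that a connected analytic submanifold $S$ of such a face has a countable cover by patches.

Let $r$ be the maximal rank of the family $(de_j)_j$ on $S$. Near a point of rank $r$, complete $r$ functions $e_j$ with independent differentials to a coordinate system $(z,z')$. Every $e_j$ then has zero derivative in $z'$, so we obtain a patch.

The remaining points lie locally in the zero set of a nonzero analytic function $F$, namely a minor of order $r$. This set is covered by the analytic hypersurfaces $\{\partial^\alpha F=0,\ \nabla\partial^\alpha F\ne0\}$. The induction hypothesis applies to their components.

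*Nondegeneracy.* In a patch, $W(z)=\zeta^Tz+\widetilde W(z)$, where $\zeta$ is a standard normal $r$-vector independent of $\widetilde W$. A degenerate critical point exists only if $-\zeta$ is a critical value of the $C^1$ map $\nabla\widetilde W$. By Sard's theorem this has probability zero. A maximizer in a patch is a critical point with negative semidefinite Hessian, so (b) follows.

*Restriction to lines.* Almost surely, $W$ extends analytically to a neighbourhood of each facet in $U_0$. To see this, expand $a_u$ in a local power series. Its coefficients grow at most geometrically in $L^2(g)$, and so do the corresponding Gaussian variables, almost surely.

Fix a nonzero finite combination $e$ of the $e_j$. The conditional laws of $\gamma$ on lines parallel to $e$ are nondegenerate normal. On almost every such line, the convex function $\varphi(s)=\phi(w+se)$ is subanalytic on bounded intervals. By the monotonicity theorem for globally subanalytic functions (van den Dries and Miller, 1996),

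$$\varphi\text{ is of class }C^2\text{ outside a locally finite set.}\tag{A.1}$$

Fix such a line and a patch. By the implicit function theorem, the pairs $(s,z)$ for which $z$ is a nondegenerate critical point of $w+se$ lie on countably many $C^1$ graphs $z(s)$. On one of them put $\psi(s)=(w+se)(z(s))$. Then

$$\psi'=e(z(s)),\qquad \psi''=\nabla_ze^TH^{-1}\nabla_ze.$$

Consider the set of $s$ for which $\psi(s)=M(w+se)>0$. At any non-isolated point of this set near which $\varphi$ is $C^2$, the functions $\varphi$ and $\psi^2/2$ agree to second order. There

$$\varphi'=M\,e(\widehat u),\qquad\varphi''=e(\widehat u)^2+M\,\nabla_ze^TH^{-1}\nabla_ze.$$

Only countably many points are exceptional, even when all graphs and patches are considered together. In the same way, $\varphi'=\varphi''=0$ at all but countably many zeros of $\varphi$.

Hence, for almost every $w$, these formulas hold for every maximizer and every patch containing it. Now let $e$ range over the rational combinations of the $e_j$. The first formula gives (a). The second gives (c), because the forms are continuous and agree on a dense set. It also gives the last assertion. □

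For generic $w$ write $\phi'(w)v=M(w)v(\widehat u)$, with value zero if $M(w)=0$, and put $\partial_j\phi=\phi'e_j$.

**Lemma A.1** *Let $w_n\to w$ in $\mathbb H_0$, $\alpha_n\to1$ and $N_n\to\infty$. Put $t(u)=N_n^{1/2}\kappa(u)$, and let $u_n$ maximize*

$$R_n=tw_n-\alpha_nt^2/2$$

*on $U$. Then $t(u_n)\le2\sup|w_n|/\alpha_n$, $t(u_n)\to M(w)$ and $R_n(u_n)\to\phi(w)$. If $M(w)>0$, every limit point of $u_n$ maximizes $w$ on $U_0$. If $w$ is generic and $v_n\to v$ in $\mathbb H_0$, then $t(u_n)v_n(u_n)\to\phi'(w)v$.*

*Proof.* Since $R_n=0$ on $U_0$, we have $R_n(u_n)\ge0$, which gives the bound. Thus the limit points of $(t(u_n),u_n)$ lie in $[0,\infty)\times U_0$.

Conversely, every $(t_0,u_0)$ in this set is a limit of pairs $(t(u_n'),u_n')$. It suffices to apply the intermediate value theorem on the segment from $u_0$ to the centre of its cube, where $\kappa$ vanishes only at $u_0$. The limit points therefore maximize $t_0w(u_0)-t_0^2/2$ over $[0,\infty)\times U_0$, and all the assertions follow. □

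The next lemma replaces the usual expansion of $\widehat\omega_{(q)}-\widehat\omega$, which is not available. It gives only an inequality, but it needs no rate for the convergence of $w_n$.

**Lemma A.2** *In the setting of Lemma A.1, let $w$ be generic, let $0<\lambda_n\to0$, and let $v_n$ be bounded in $\mathbb H_0$. If $\widetilde R_n=R_n+\lambda_n^{1/2}tv_n+\beta_nt^2$ with $\beta_n=O(\lambda_n)$, then*

$$\max_U\widetilde R_n-\widetilde R_n(u_n)\ge\tfrac12\lambda_n\{Q_w(v_n)+o(1)\}.$$

*Proof.* There is nothing to prove if $M=M(w)=0$. Otherwise, arguing along subsequences, we may suppose that $u_n\to\widehat u$, a maximizer of $w$ on $U_0$.

Choose a patch containing $\widehat u$, and let $\sigma(z)$ be the point obtained by displacing the $z$-coordinates of $\widehat u$ by $z$. Let $\mathcal I$ be the set of cube coordinates of $\widehat u$ that lie in $(0,1)$. The vector $\sigma(z)-\widehat u$ is supported on $\mathcal I$. Choose also $j_0$ with $\widehat u_{j_0}=0$ and $k_{j_0}\ge1$.

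For $x=(z,\vartheta)\in\mathbf R^{r+1}$, define $U_n(x)$ by taking $u_n+\sigma(z)-\widehat u$ and multiplying its coordinate $j_0$ by $e^\vartheta$. On a fixed neighbourhood of $x=0$, and for large $n$, this point belongs to the cube. Moreover, $U_n(0)=u_n$ and $U_n\to\sigma$ in $C^2$. Since $t(u_n)\to M>0$,

$$t(U_n(x))=t(u_n)\,e^{k_{j_0}\vartheta}\,\frac{b(U_n(x))}{b(u_n)}\prod_{j\in\mathcal I}\left\{\frac{U_{n,j}(x)}{u_{n,j}}\right\}^{k_j}$$

converges in $C^2$ to a function $\bar t(x)$ with $\bar t(0)=M$ and $\partial_\vartheta\bar t(0)>0$. In particular, $(z,\bar t)$ is a local coordinate system.

It follows that $R_n\circ U_n$ converges in $C^2$ to $\bar t\,w(\sigma(z))-\bar t^2/2$. The gradient of $R_n\circ U_n$ vanishes at zero, because $u_n$ is a maximizer. Let $-\mathcal J$ be the Hessian of the limit at zero, and let $p(v)$ be the gradient of $\bar t\,v(\sigma(z))$ there. In the coordinates $(z,\bar t)$,

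$$\mathcal J=\operatorname{diag}(MH,1),\qquad p(v)=\big(M\nabla_zv(\widehat u),\,v(\widehat u)\big).$$

Thus $\mathcal J$ is positive definite and $p(v)^T\mathcal J^{-1}p(v)=Q_w(v)$. Both facts hold in any coordinates, since zero is a critical point.

The function $\lambda_n^{-1/2}(\widetilde R_n-R_n)\circ U_n$ is bounded in $C^2$, and its gradient at zero is $p(v_n)+o(1)$. At $x_n=\lambda_n^{1/2}\mathcal J^{-1}p(v_n)$, Taylor's formula gives

$$\begin{aligned}
\widetilde R_n(U_n(x_n))-\widetilde R_n(u_n)&=\lambda_n^{1/2}p(v_n)^Tx_n-\tfrac12x_n^T\mathcal Jx_n+o(\lambda_n)\\
&=\tfrac12\lambda_nQ_w(v_n)+o(\lambda_n).\qquad\square
\end{aligned}$$

**Proof of Proposition 3.1.** With $t=n^{1/2}\kappa$, formula (2.1) expresses the loglikelihood ratio as $R=tW_n-t^2/2$, and $nK=t^2/2$. Lemma A.1 gives the two limits and the moment bounds. The optimism equals $ER(\widehat u)+Et(\widehat u)^2/2$, so it tends to $2E\phi(W)=\nu$.

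Define measures on $\mathbb H_0$ by

$$\mu_j(B)=E\int\mathbf 1_B\{W+(s-\zeta_j)e_j\}\,\gamma_1(s)\,d\varphi_j'(s),\qquad \mu=\sum_j\mu_j.$$

They are nonnegative by convexity. A *test function* will be a bounded nonnegative function $\chi$ of finitely many $\zeta_j$, with bounded continuous first and second derivatives. Integration by parts in $s$ gives

$$\int\chi\,d\mu_j=E\{(\zeta_j\chi-\partial_j\chi)\,\partial_j\phi\}.$$

The series $\sum_j\zeta_j\partial_j\phi$ converges in $L^1$ to $\phi'(W)W=2\phi(W)$, because the expansion of $W$ converges in mean square in $\mathbb H$. Therefore

$$\int\chi\,d\mu=E\Big\{2\chi\phi-\sum_j\partial_j\chi\,\partial_j\phi\Big\}.\tag{A.2}$$

In particular, $\mu$ has total mass $\nu$.

By (A.1), $d\varphi_j'$ is the sum of $\varphi_j''\,ds$ and atoms at the kinks. Let $\mathcal N$ be the $\gamma$-null Borel set where $\phi$ fails to be differentiable along some $e_j$. By Proposition 2.2,

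$$\mu(B\setminus\mathcal N)=\int_BD\,d\gamma,\qquad\mu(\mathcal N)=J.\tag{A.3}$$

This proves (3.1).

We note for later use that the argument remains valid after an orthogonal change of finitely many of the $e_j$. Such a change preserves $\nu$ and $D$, and hence also $J$. □

**Proof of Theorem 3.1(a).** Put $\lambda=m/n$, $t=n^{1/2}\kappa$ and $V_q=m^{-1/2}\sum_{i\in q}\xi_i$. The loglikelihood ratios of $Y$ and $Y_{(q)}$ are

$$R=tW_n-t^2/2,\qquad R_q=R-\lambda^{1/2}tV_q+\lambda t^2/2.$$

With $t_q=t(\widehat u_q)$, Definition 2.1 becomes

$$\Psi_{CV(m)}-\ell(\omega^*;Y)=\operatorname{av}_q\{\lambda^{-1/2}t_qV_q(\widehat u_q)-t_q^2/2\}.\tag{A.4}$$

Since $\operatorname{av}_q(R-R_q)=\lambda R$, we also have

$$\Pi_{n,m}=\lambda^{-1}\operatorname{av}_q\big[\{R_q(\widehat u_q)-R_q(\widehat u)\}+\{R(\widehat u)-R(\widehat u_q)\}\big].\tag{A.5}$$

Both terms in braces are nonnegative. We shall bound the limit of the penalty from above in mean, and from below pointwise.

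*Step 1: weighted expectations.* We claim that, for each test function,

$$E\{\chi(W_n)\Pi_{n,m}\}\to\int\chi\,d\mu.\tag{A.6}$$

Fix any sequence of subsets $q$, and put $W_{(q)}=W_n-\lambda^{1/2}V_q$. The pair $(W_{(q)},\widehat u_q)$ is independent of $V_q$, and $W_{(q)}\Rightarrow W$. We have

$$\chi(W_n)=\chi(W_{(q)})+\lambda^{1/2}\sum_j\partial_j\chi(W_{(q)})\,\zeta_j(V_q)+O(\lambda\|V_q\|^2),$$

where the sum is finite. Also $EV_q(u)=0$ and $E\{\zeta_j(V_q)V_q(u)\}=e_j(u)$. Hence

$$\lambda^{-1/2}E\{\chi(W_n)t_qV_q(\widehat u_q)\}=\sum_jE\{\partial_j\chi(W_{(q)})\,t_qe_j(\widehat u_q)\}+O(\lambda^{1/2}).$$

By Lemma A.1 and the moment bounds, the right side tends to $\sum_jE(\partial_j\chi\,\partial_j\phi)$. In the same way, both $E\{\chi(W_n)R(\widehat u)\}$ and $E\{\chi(W_n)t_q^2/2\}$ tend to $E(\chi\phi)$.

The sequence of subsets was arbitrary, so these limits are uniform in $q$. Now (A.6) follows from (A.4) and (A.2). Taking $\chi=1$ gives $E\Pi_{n,m}\to\nu$, so the nonnegative variables $\Pi_{n,m}$ are tight.

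*Step 2: the upper bound.* Let $(W,\Pi)$ be a subsequential limit in law of $(W_n,\Pi_{n,m})$. By Fatou's lemma and (A.6), $E\{\chi(W)\Pi\}\le\int\chi\,d\mu$ for every test function. By approximation and the monotone class theorem,

$$E\{\mathbf 1_B(W)\Pi\}\le\mu(B)$$

for every Borel set $B$. Choose $B=\mathbb H_0\setminus\mathcal N$. It has probability one, so (A.3) yields

$$E\Pi\le ED(W).\tag{A.7}$$

*Step 3: the lower bound.* Let $\widehat\Sigma_n=n^{-1}\sum_i\xi_i\otimes\xi_i$ and $c_n=\operatorname{av}_q\|V_q\|^4$. The first converges in Hilbert–Schmidt norm, in probability, to the covariance operator of $\xi_1$. The second has bounded expectation and is therefore tight.

Pass to a further subsequence along which $(W_n,\Pi_{n,m},\widehat\Sigma_n,c_n)$ converges in law. By the extended Skorokhod representation (Kallenberg, 2002, Corollary 6.12), the samples can be realized on one probability space so that this vector converges almost surely. Fix an outcome for which it converges and the limit $w$ of $W_n$ is generic.

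Fix $A>0$, and take any sequence of subsets with $\|V_q\|\le A$. Apply Lemma A.2 twice. First take $R$ as the initial criterion and $R_q$ as its perturbation, and then exchange their roles. Both initial fields converge to $w$. Each term in braces in (A.5) is therefore at least $\frac12\lambda\{Q_w(V_q)+o(1)\}$. As the sequence was arbitrary, the remainder is uniform over such subsets.

Discarding the other subsets, and using $Q_w(v)\le C_w\|v\|^2$, we obtain

$$\Pi_{n,m}\ge\operatorname{av}_qQ_w(V_q)-C_wc_n/A^2+o(1).$$

Counting the subsets that contain one or two given indices gives

$$\operatorname{av}_qQ_w(V_q)=\frac{n-m}{n-1}\cdot\frac1n\sum_iQ_w(\xi_i)+\frac{m-1}{n-1}\,Q_w(W_n).$$

Since $Q_w$ has finite rank, the convergence of $\widehat\Sigma_n$ shows that this tends to $\sum_jQ_w(e_j)=D(w)$. Letting $A\to\infty$, we find $\Pi\ge D(W)$ almost surely.

Together with (A.7) and $ED(W)\le\nu<\infty$, this gives $\Pi=D(W)$ almost surely. All subsequential limits are thus the same. □

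**Proof of Theorem 3.1(b) and (c).** Now let $m/n\to\lambda\in(0,1]$ and $N=n-m\to\infty$. Put $X_q=N^{-1/2}\sum_{i\notin q}\xi_i$ and $s_q=N^{1/2}\kappa(\widehat u_q)$. Formula (A.4) reads

$$\frac Nn\{\Psi_{CV(m)}-\ell(\omega^*;Y)\}=\operatorname{av}_qT_q,\qquad T_q=(N/m)^{1/2}s_qV_q(\widehat u_q)-s_q^2/2.$$

Since $s_q\le2\sup|X_q|$, we have $ET_q^2\le C$ uniformly in $q$ and $n$. This gives the moment bounds.

Draw $I$ independent uniform subsets $q_1,\ldots,q_I$, independently of the data. Their overlap proportions converge in probability. By the Lindeberg theorem and the tightness of each component, $W_n$ and the pairs $(X_{q_l},V_{q_l})$ converge jointly to $W$ and

$$X_l=\sqrt{1-\lambda}\,W+\sqrt\lambda\,W_l',\qquad V_l=\sqrt\lambda\,W-\sqrt{1-\lambda}\,W_l',$$

where the $W_l'$ are independent copies of $W$, independent of $W$. Each $X_l$ has law $\gamma$, so Lemma A.1 gives, jointly,

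$$T_{q_l}\Rightarrow T_l=\{(1-\lambda)/\lambda\}^{1/2}\phi'(X_l)V_l-\phi(X_l).$$

The average of the $I$ variables $T_{q_l}$ differs from $\operatorname{av}_qT_q$ by at most $C/I$ in mean square. The same bound holds for the average of the $T_l$ and $E(T_1\mid W)$. Letting $I\to\infty$, we conclude that $\operatorname{av}_qT_q\Rightarrow E(T_1\mid W)$, jointly with $W_n$.

If $\lambda=1$, the limit is $-E\phi(W)=-\nu/2$, which proves (c).

If $\lambda<1$, put $\widetilde W=W+\tau W_1'$. Homogeneity, including the identity $\phi'(\widetilde W)\widetilde W=2\phi(\widetilde W)$, gives

$$\frac{T_1}{1-\lambda}=\phi(\widetilde W)-(\tau+\tau^{-1})\,\phi'(\widetilde W)W_1'.$$

Its conditional expectation is $\Phi_W(\tau)-(\tau+\tau^{-1})\Phi_W'(\tau)$, which yields the limit $D_\lambda(W)$. Finally, $X_1$ and $V_1$ are independent, so $ET_1=-\nu/2$. Thus $ED_\lambda(W)=\nu/2+\nu/\{2(1-\lambda)\}$. □

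**Proof of Theorem 3.2(a).** We prove two implications.

- If some $w\in\mathbb H_0$ has a spurious maximum, then $J>0$.
- If $J>0$, all fields in some nonempty open subset of $\mathbb H_0$ have a spurious maximum.

These suffice, because $\gamma$ has full support and the fields $e_h$ are dense.

*First implication.* Let $a_1$ be a spurious maximum of $w$. Choose $\delta>0$ such that $w(a)\le w(a_1)$ whenever $\|a-a_1\|_2\le2\delta$. Put

$$\mathcal A_1=\{a\in\mathcal A:\|a-a_1\|_2\le\delta\},\qquad \mathcal A_2=\{a\in\mathcal A:\|a-a_1\|_2\ge2\delta\},$$

and let $M_1$ and $M_2$ denote the maxima over these sets. By (B), the field $e=e_{a_1}$ satisfies $e(a)=1-\|a-a_1\|_2^2/2$.

The continuous function $M_2(w+se)-(w+se)(a_1)$ is positive at $s=0$ and tends to $-\infty$ as $s\to\infty$. Let $s^*>0$ be a zero, and put $w^*=w+s^*e$. Then $M_1(w^*)=M_2(w^*)>0$. On $\{\delta\le\|a-a_1\|_2\le2\delta\}$ the field $w^*$ is smaller than this value by at least $s^*\delta^2/2$. Thus $M=\max(M_1,M_2)>0$ near $w^*$.

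Choose a finite combination $e'$ of the $e_j$ with $\sup|e'-e|<\delta^2/4$. Then $\min_{\mathcal A_1}e'-\max_{\mathcal A_2}e'\ge\delta^2$, so every slope of $M_1$ in the direction $e'$ exceeds every slope of $M_2$ by at least $\delta^2$. Each line parallel to $e'$ passing sufficiently near $w^*$ therefore meets $\{M_1=M_2\}$ near $w^*$, and $\phi$ has a kink there.

These lines have positive probability. After an orthogonal change of finitely many $e_j$, we may take $e_1$ proportional to $e'$. Formula (3.1) then gives $J>0$.

*Second implication.* If $J>0$, then for some $j$ a set of lines parallel to $e_j$, of positive probability, contains kinks of $\phi$. At a kink, $M>0$ and there are two maximizing scores with different values of $e_j$.

Suppose there is a third maximizing score. By (B), the three are affinely independent. Hence their images under $(e_j,e_l)$ are affinely independent for some $l\ne j$. The restriction of $M$ to the plane through the kink parallel to $e_j$ and $e_l$ then has a subdifferential with nonempty interior.

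A convex function on a plane has at most countably many such points, since subdifferentials at distinct points have disjoint interiors. By Fubini's theorem, almost every line parallel to $e_j$ avoids all these points, for all $l$. There is therefore a field $w_0$ with $M(w_0)>0$ and exactly two maximizing scores, $a_1$ and $a_2$.

Take disjoint closed balls around $a_1$ and $a_2$. For $w$ near $w_0$, the maximum of $w$ over the part of $\mathcal A$ in each ball is positive and is attained in the open ball. The set of such $w$ for which the two maxima differ is open, and it contains $w_0+\epsilon e_{a_1}$ for small $\epsilon>0$. Each of its elements has a spurious maximum. □

**Proof of Theorem 3.2(b).** By Proposition 2.2, $\mathcal A$ is a countable union of compact sets $\{a(z):z\in B\}$, where $B$ is a closed ball in the $z$-coordinates of a patch. By Baire's theorem, one of these sets contains a neighbourhood in $\mathcal A$ of some point $a_0=a(z_0)$.

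The vector $a(z_0)$ and its first and second derivatives number at most

$$1+r+r(r+1)/2\le d(d+1)/2.$$

Under the hypothesis, the span of $\mathcal A$ contains a nonzero $h$ orthogonal to all of them. Changing its sign if necessary, we have $\langle h,a'\rangle>0$ for some $a'\in\mathcal A$.

The components of $z$ are inner products of $a(z)$ with orthonormal functions, so $|z-z_0|\le\|a(z)-a_0\|_2$. Hence, for $a\in\mathcal A$ near $a_0$ and $s>0$,

$$\langle a_0+sh,a\rangle\le1-\tfrac12\|a-a_0\|_2^2+Cs\|a-a_0\|_2^3.$$

Thus $a_0$ is a local maximum, with value one, for every $s>0$. For large $s$ the value at $a'$ is greater than one. Part (a) gives $J>0$. □

**Proof of Theorem 3.2(c).** If $\mathcal A$ is the unit sphere of a space of dimension $k$, then $2\phi$ is a sum of squares of $k$ independent standard normal coordinates, and $D=k=\nu$.

Conversely, if $\Pi_{n,m}\to\nu$ in probability, then $D=\nu$ almost surely. Hence $J=0$ and $\mu=\nu\gamma$. By linearity and truncation, (A.2) extends to a Hermite polynomial $\chi$ of total degree $k\ge1$. Gaussian integration by parts turns it into

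$$(2-k)E(\chi\phi)=0.$$

So $\phi(W)-\nu/2$ belongs to the second Wiener chaos.

By the Cameron–Martin formula, $E\phi(W+se_h)=\nu/2+s^2\langle h,\Lambda h\rangle/2$ for a bounded symmetric operator $\Lambda$ on the closed span of the $h_j$. Divide by $s^2$ and let $s\to\infty$. This gives

$$M(e_h)^2=\langle h,\Lambda h\rangle,$$

and in particular $\Lambda$ is nonnegative.

If $M(e_h)>0$ and $\widehat a$ is a maximizing score, the function $h'\mapsto\langle h',\Lambda h'\rangle-\langle h',\widehat a\rangle^2$ has a local minimum at $h$. Therefore $\Lambda h=M(e_h)\,\widehat a$. By (B), $\|\Lambda h\|_2^2=\langle h,\Lambda h\rangle$ for all $h$, so $\Lambda$ is an orthogonal projection.

The same relation shows that $\mathcal A$ contains the unit sphere of the range of $\Lambda$. This range is finite-dimensional because $\mathcal A$ is compact. Taking $h=a\in\mathcal A$ gives $\Lambda a=a$, so $\mathcal A$ equals that sphere. □

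**Proof of Corollary 3.1.** (a) Both the optimism and $E\Pi_{n,m}$ tend to $\nu$, so the bias vanishes. If the variance of $\Pi_{n,m}$ were bounded along a subsequence, uniform integrability would give $\nu=ED(W)$, that is, $J=0$. The same conclusion holds for $\Psi_{CV(m)}-\ell(\omega^*;Y)$, since $\ell(\widehat\omega;Y)-\ell(\omega^*;Y)$ has bounded second moment.

(b) The target tends to $-\nu/2$, and $\nu\ge J>0$. Consider subsequences along which $m/n$ converges. If the limit is zero, the variance diverges by (a). If it lies in $(0,1)$, the second moment is bounded by Theorem 3.1(b). If it is one, the mean tends to $-\infty$ by Theorem 3.1(c).

(c) This follows directly from Theorem 3.1(b) and (c). □
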